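# LARGE TREEWIDTH MAKES SPARSE CONVEX MINIMIZATION SLOW FOR EVERY DETERMINISTIC METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a lower bound on the number of evaluations needed to minimize a smooth, strongly convex function whose Hessian has a known sparsity pattern. For every pattern on $n$ variables with sufficiently large treewidth $w$, a deterministic method needs at least $w^c$ evaluations in the worst case to halve its distance to the minimizer. Here $c>0$ is a small absolute constant, and the condition number and the Lipschitz constant of the Hessian are polynomial in $n$. The bound holds even if each evaluation returns derivatives of all orders. The hard functions are convex sums of terms, not themselves convex, in at most two variables each. Hence the result covers the five-point stencil, for which the bound is a power of the smaller of $n$ and the condition number.

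## 1. INTRODUCTION

Suppose that $f:R^n\to R$ is smooth and strongly convex, with minimizer $x^*$. Suppose also that a graph $G$ on $\{1,\dots,n\}$ is known, and that $[\nabla^2f(x)]_{ij}=0$ whenever $i\ne j$ and $ij$ is not an edge. We ask how far this knowledge can reduce the number of evaluations needed to locate $x^*$.

Marwil [12] and Toint [19] obtained a symmetric form of Schubert's update [18] that respects $G$. The convergence theorem of [12] is local and linear, and a superlinear rate is established in [20]. The pattern also allows the Hessian to be estimated from a few gradient differences [6], [16]. For the five-point stencil on a square grid, six gradients determine a quadratic up to a constant, whatever its dimension and its condition number $\kappa$. On that pattern every $f$ is a sum of functions of two variables, and all of these can be explored with a few evaluations at a time. One might therefore hope for a method that needs only a power of $\log(n\kappa)$ evaluations from any starting point.

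The standard lower bounds do not exclude such a method. Nesterov's hard quadratic [15] is tridiagonal, but it is hard only for methods that stay in the span of their gradients. The bounds for general methods [14], [1], [2], [7] rely on unknown rotations or dense random matrices, which destroy the pattern. On the positive side, Dong, Jiang, Lee, Padmanabhan and Ye [8] minimize a sum of low-dimensional convex terms with a nearly linear number of calls to individual terms. Their calls are sequential, and a convex function with a sparse Hessian need not split into convex terms [10].

We show that no deterministic method of the desired kind exists for the five-point stencil, or for any other pattern of large treewidth. If $G$ has treewidth at least $T^C$, then $T$ evaluations cannot guarantee an error smaller than $1-1/T$ times the initial error (Theorem 6.1). Here $C$ is an absolute constant and $\kappa\le n^C$. The result applies to sparse secant methods, partitioned updating [9], Newton's method and tensor methods, with any deterministic globalization.

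The proof uses Nesterov's chain and a resisting oracle in the manner of [14]. The new ingredient is a substitute for the rotation. Each link of the chain is divided among many nonconvex functions of two variables, each supported in a narrow sector of its plane. The oracle uses only sectors that the method has not yet visited. An averaging argument, of the kind used in universal hashing [3], shows that the sum remains convex everywhere. We then transfer the construction from a planar graph to $G$ by the grid-minor theorem. This last idea is familiar from conditional hardness results for discrete problems [11], [4]. The bound proved here is unconditional.

## 2. NOTATION AND PRELIMINARY LEMMAS

Norms are Euclidean for vectors and spectral for matrices. Let $Z(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. The treewidth of $G$ is denoted by $\mathrm{tw}(G)$. The exponent in an expression such as $T^{O(1)}$ is always an absolute constant.

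**Definition 2.1** Let $\mathcal F(G,\kappa)$ be the set of $f\in C^\infty(R^n)$ such that, for all $x$ and $x'$,

$$\nabla^2f(x)\in Z(G),\qquad I\preceq\nabla^2f(x)\preceq\kappa I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le\kappa\|x-x'\|.$$

These functions satisfy the hypotheses placed on $f$ in [12, Theorem 6.1].

**Definition 2.2** A *$T$-round method* is a deterministic rule that knows $G$ and $\kappa$ and runs for $T$ rounds. In each round it names at most $T$ points of $R^n$, depending on the earlier answers. It is told the germ of $f$ at each point, which includes the value and all derivatives. It then outputs a point $\hat x$. Its computation is unrestricted.

A deterministic method that makes at most $T$ evaluations is a $T$-round method. We take the starting point to be $0$, so the initial error is $\|x^*\|$.

A graph $\Gamma$ is a *minor* of $G$ if there are disjoint connected vertex sets $B_i$ in $G$, one for each vertex $i$ of $\Gamma$, such that some edge of $G$ joins $B_i$ to $B_j$ whenever $ij$ is an edge of $\Gamma$. Every graph of treewidth $w$ has a square grid minor of side $\Omega(w^{c_0})$, for an absolute $c_0>0$ [5]. Every planar graph with $h$ vertices is a minor of a square grid of side $O(h)$ [17]. Together these results give the following.

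**Lemma 2.3** There is an absolute constant $C_1$ such that every planar graph with $h\ge2$ vertices is a minor of every graph of treewidth at least $h^{C_1}$.

The next lemma replaces linear constraints by a penalty.

**Lemma 2.4** Let $V$ be a subspace, and let $P$ be a positive semidefinite matrix with kernel $V$ and $x^TPx\ge\mathrm{dist}(x,V)^2$. Let $g$ be $C^2$, let $0<\mu\le B$, and suppose that for every $x$, whether in $V$ or not,

$$\|\nabla^2g(x)\|\le B,\qquad v^T\nabla^2g(x)v\ge\mu\|v\|^2\quad(v\in V).$$

Let $x_V$ minimize $g$ on $V$, and let $K\ge3B^2/\mu$. Then $f(x)=g(x)+Kx^TPx$ satisfies $\nabla^2f\succeq(\mu/2)I$, and its minimizer $x^*$ satisfies

$$\|x^*-x_V\|^2\le\frac{2\|\nabla g(x_V)\|^2}{\mu K}.\tag{2.1}$$

Proof: For $v\in V$ and $r\perp V$,

$$\begin{aligned}(v+r)^T\nabla^2f\,(v+r)&\ge\mu\|v\|^2-2B\|v\|\|r\|+(2K-B)\|r\|^2\\&\ge\tfrac\mu2\|v\|^2+K\|r\|^2 .\end{aligned}\tag{2.2}$$

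Since $K\ge\mu/2$, the first claim follows. Now write $x^*-x_V=v+r$. The vector $\nabla f(x_V)=\nabla g(x_V)$ is orthogonal to $V$, so (2.2) gives

$$\tfrac\mu2\|v\|^2+K\|r\|^2\le\langle\nabla f(x^*)-\nabla f(x_V),v+r\rangle\le\|\nabla g(x_V)\|\,\|r\|.$$

Hence $\|r\|\le\|\nabla g(x_V)\|/K$. Substituting this on the right gives (2.1).

Any linear map can be imposed by a penalty with a planar pattern. The exchange of two values by three additions, used in the proof, is a standard device; compare [13].

**Lemma 2.5** Let $M$ be a $D\times d$ matrix with entries at most $N\ge1$ in absolute value, and let $W=d+D$. There exist a planar graph $\Gamma$, a linear map $\Phi$ from $R^d$ to the vectors indexed by the vertices of $\Gamma$, and a positive semidefinite $P\in Z(\Gamma)$, such that:

(a) $\Gamma$ contains a path of $W$ vertices, called its last row, on which $\Phi y$ equals $(y,My)$.

(b) The kernel of $P$ is the range $V$ of $\Phi$, and $x^TPx\ge\mathrm{dist}(x,V)^2$.

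(c) The number of vertices of $\Gamma$, $\|\Phi\|$ and $\|P\|$ are at most $(NW)^{O(1)}$.

Proof: By a *step* we mean the addition of a multiple of one entry of a vector in $R^W$ to an adjacent entry. The three steps

$$(a,b)\to(a+b,b)\to(a+b,-a)\to(b,-a)$$

exchange two adjacent entries up to sign. To add $M_{ij}$ times entry $j$ to entry $d+i$, move entry $j$ to position $d+i-1$ by exchanges, perform one step with the appropriate sign, and undo the exchanges. Doing this for all $i,j$ gives steps $E_1,\dots,E_J$, with $J\le7W^3$, that carry $(y,0)$ to $(y,My)$.

Put $\Pi_r=E_r\cdots E_1$ and $\Pi_0=I$. Each $\Pi_r$ is a product of at most two steps with multiplier $\pm1$, a signed permutation, and a matrix $\begin{pmatrix}I&0\\M'&I\end{pmatrix}$, where $M'$ is $M$ with some entries replaced by zero. Thus $\|\Pi_r\|$ and $\|\Pi_r^{-1}\|$ are at most $(NW)^{O(1)}$.

For $x=(x^0,\dots,x^J)$, with each $x^r\in R^W$, let $y$ consist of the first $d$ entries of $x^0$. Define the residuals

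$$\zeta^0=x^0-(y,0),\qquad \zeta^r=x^r-E_rx^{r-1}\quad(1\le r\le J),$$

and let $\Phi y=(\Pi_r(y,0))_{r=0}^J$. Then

$$x^r-\Pi_r(y,0)=\sum_{s\le r}\Pi_r\Pi_s^{-1}\zeta^s .$$

Therefore (b) and (c) hold when $x^TPx$ is $\sum_r\|\zeta^r\|^2$ multiplied by a suitable factor $(NW)^{O(1)}$.

Let $\Gamma$ be the rectangular grid with rows $x^0,\dots,x^J$. Between rows $r-1$ and $r$, add the single diagonal required by $E_r$. This graph is planar, $P\in Z(\Gamma)$, and (a) holds for the row $x^J$.

**Lemma 2.6** For $0<\delta<1$ there is a $C^\infty$ function $\psi(u,\xi)$ on $R^2$ such that:

(a) The closed support of $\psi$ lies in the open sector $|\xi|<u/2$.

(b) At every point, the second derivative of $\psi$ in the direction $(a,b)$ is at most $(|a|+2|b|)^2$.

(c) For $0\le u\le4$, we have $\psi_\xi(u,0)=0$ and $\max(0,u-3\delta)\le\psi_u(u,0)\le u$.

(d) The derivatives of orders one, two and three are uniformly $O(\delta^{-2})$.

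Proof: Choose a smooth function $\rho$ that vanishes on $(-\infty,0]$ and satisfies

$$0\le\rho''\le1,\qquad \rho''=1\text{ on }[\delta,4],\qquad \rho''=0\text{ on }[5,\infty),\qquad |\rho'''|=O(1/\delta).$$

Then $0\le\rho'\le5$. Put

$$\omega(\xi)=2\sqrt{\xi^2+\delta^2},\qquad\psi(u,\xi)=\rho(u-\omega(\xi)).$$

On the support we have $u\ge\omega(\xi)>2|\xi|$, which gives (a). The second derivative in (b) equals $\rho''(a-\omega'b)^2-\rho'\omega''b^2$, and (b) follows from $|\omega'|\le2$ and $\omega''\ge0$. Part (c) follows from $\omega'(0)=0$ and $\psi_u(u,0)=\rho'(u-2\delta)$. Part (d) follows from the chain rule.

## 3. THE HARD FUNCTIONS

Fix an integer $T\ge2$ and set

$$m=25T^3,\qquad N=18T^2,\qquad\nu=(m+1)^{-2},\qquad\delta=\nu^2 .\tag{3.1}$$

Let $q$ be the least prime with $q-1\ge32N^4\delta^{-2}$. Then $N<q\le T^{O(1)}$.

The basic variables are $y_{t,a}$, for $0\le t\le m$ and $a\in\mathbb Z_q$. They form a vector $y\in R^d$, where $d=(m+1)q$. We write $y_t$ for the layer $(y_{t,a})_a$.

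**Definition 3.1** An *element* of layer $t$, where $1\le t\le m$, is a quadruple $e=(t,a,b,s)$ with $a,b,s\in\mathbb Z_q$ and $s\ne0$. It has the linear forms

$$\lambda_{e,j}(y)=y_{t-1,a+js}+y_{t,b+js}\qquad(1\le j\le N),$$

$$u_e(y)=\sum_{j=1}^N\lambda_{e,j}(y),\qquad w_e(y)=\sum_{j=1}^Nj\,\lambda_{e,j}(y).\tag{3.2}$$

Let $M$ be the matrix of the map $y\mapsto(u_e(y),w_e(y))_e$, with the two rows of each element listed consecutively. Its entries lie in $[0,N]$, and its dimensions are $T^{O(1)}$.

The sectors

$$C_j=\{(u,w):|w-ju|<u/2\},\qquad1\le j\le N,$$

are pairwise disjoint. If $\lambda_{e,j}(y)>0$ and $\lambda_{e,i}(y)=0$ for all $i\neq j$, then $(u_e(y),w_e(y))$ lies on the ray $w=ju$ inside $C_j$.

**Definition 3.2** A *link* of layer $t$ is a triple $(t,\alpha,\beta)$ with $\alpha,\beta\in\mathbb Z_q$. A *slot* is a pair $(e,j)$, where $e=(t,a,b,s)$ is an element and $1\le j\le N$. This slot *serves* the link $(t,a+js,b+js)$.

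Each slot serves one link. Each link is served by exactly $N(q-1)$ slots, one for each choice of $(j,s)$. These slots belong to distinct elements, because $s\ne0$ and $N<q$.

**Definition 3.3** A *chain* of length $k$, where $1\le k\le m$, consists of residues $a_0=0,a_1,\dots,a_k$ and sets $S_1,\dots,S_k$. The set $S_t$ consists of at least half of the slots that serve the link $(t,a_{t-1},a_t)$.

Given a chain, define

$$h_e(u,w)=-\frac1{4|S_t|}\,\psi(u,w-ju)\qquad\text{if }(e,j)\in S_t,\tag{3.3}$$

and let $h_e=0$ for all other elements. With one pair of independent variables $z_e\in R^2$ for each element, put

$$F(y,z)=\tfrac12\|y\|^2-y_{0,0}+\sum_eh_e(z_e).\tag{3.4}$$

Finally, write $\ell_t(y)=y_{t-1,a_{t-1}}+y_{t,a_t}$. On the subspace $z=My$, the function $F$ is meant to imitate the nearly singular tridiagonal quadratic

$$\tfrac12\|y\|^2-y_{0,0}-\tfrac18\sum_{t=1}^k\ell_t(y)^2 .$$

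The minimizer $Y$ of this quadratic is given by

$$Y_{t,a_t}=\frac{2(k-t)+1}{k+1}\qquad(0\le t\le k),$$

with all other entries zero. Indeed, $\ell_t(Y)=4(k-t+1)/(k+1)\in(0,4)$, and comparing coefficients shows that

$$\langle Y,v\rangle-v_{0,0}=\tfrac14\sum_{t=1}^k\ell_t(Y)\ell_t(v)\qquad(v\in R^d).\tag{3.5}$$

Since $\|Y\|^2=(4(k+1)^2-1)/(3(k+1))$, we also have

$$k+1\le\|Y\|^2\le\tfrac43(k+1).\tag{3.6}$$

## 4. PROPERTIES OF THE HARD FUNCTIONS

Fix a chain of length $k$. For $\sigma=(e,j)\in S_t$ we have $\lambda_{e,j}=\ell_t$. The other forms of the element interfere with this one, and we measure the interference by

$$c_\sigma(v)=|u_e(v)-\ell_t(v)|+2\,|w_e(v)-ju_e(v)| .$$

Let $\mathrm{av}_t$ denote the average over $\sigma\in S_t$.

**Lemma 4.1** We have $c_\sigma(Y)=0$ for every slot $\sigma$ of the chain. For every $v\in R^d$,

$$\sum_{t=1}^k\mathrm{av}_t\,c_\sigma(v)^2\le\delta^2\|v\|^2 .\tag{4.1}$$

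Proof: Consider the slot $\sigma=(e,j)$ with parameters $(j,s)$ that serves $(t,a_{t-1},a_t)$. By (3.2) and the Cauchy–Schwarz inequality,

$$c_\sigma(v)^2\le\Big(\sum_{i\ne j}(1+2|i-j|)\,|\lambda_{e,i}(v)|\Big)^2\le4N^3\sum_{i\ne j}\lambda_{e,i}(v)^2,\tag{4.2}$$

where

$$\lambda_{e,i}(v)=v_{t-1,\,a_{t-1}+(i-j)s}+v_{t,\,a_t+(i-j)s}.$$

For $i\ne j$ the residue $(i-j)s$ is nonzero. Hence $\lambda_{e,i}(Y)=0$, which proves the first claim.

For fixed $i\ne j$, the residue $(i-j)s$ takes each nonzero value once as $s$ varies. The average of $\lambda_{e,i}(v)^2$ over $s$ is therefore at most $2(\|v_{t-1}\|^2+\|v_t\|^2)/(q-1)$. Restricting a nonnegative average from all the slots serving the link to $S_t$ multiplies it by at most two. Thus (4.2) gives

$$\mathrm{av}_t\,c_\sigma(v)^2\le\frac{16N^4}{q-1}\big(\|v_{t-1}\|^2+\|v_t\|^2\big).$$

Summing over $t$ and using the choice of $q$ proves (4.1).

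**Lemma 4.2**

(a) At every point $(y,z)$, including points with $z\ne My$, the second derivative of $F$ in the direction $(v,Mv)$ is at least $(\nu/2)\|v\|^2$.

(b) The minimizer $y^*$ of $F(y,My)$ satisfies $\|y^*-Y\|\le1/10$.

Proof: (a): By (3.3) and Lemma 2.6(b), the second derivative is at least

$$\|v\|^2-\tfrac14\sum_{t=1}^k\mathrm{av}_t\big(|\ell_t(v)|+c_\sigma(v)\big)^2 .\tag{4.3}$$

After alternate signs are changed, $\sum_t\ell_t(v)^2$ is the Laplacian form of a path with $k+1$ vertices. Its largest eigenvalue is $4\cos^2(\pi/(2k+2))$. Since $\cos x\le1-4x^2/\pi^2$ on $[0,\pi/2]$ and $k\le m$,

$$\Big(\sum_t\ell_t(v)^2\Big)^{1/2}\le2(1-\nu)\|v\|.\tag{4.4}$$

Minkowski's inequality, (4.1) and $\delta\le\nu$ show that the sum in (4.3) is at most $(2-\nu)^2\|v\|^2$. So (4.3) is at least $(\nu-\nu^2/4)\|v\|^2\ge(\nu/2)\|v\|^2$.

(b): By Lemma 4.1, at $y=Y$ every function $\psi$ belonging to $S_t$ is evaluated at $(\ell_t(Y),0)$. Let $\pi_t=\psi_u(\ell_t(Y),0)$. Lemma 2.6(c) gives $0\le\pi_t\le4$ and $|\pi_t-\ell_t(Y)|\le3\delta$, and $\psi_\xi$ vanishes there. By (3.5), the derivative of $F(y,My)$ at $Y$ in the direction $v$ is

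$$\tfrac14\sum_{t=1}^k\Big[(\ell_t(Y)-\pi_t)\,\ell_t(v)-\pi_t\,\mathrm{av}_t\big(u_e(v)-\ell_t(v)\big)\Big].$$

By (4.4) and (4.1), its absolute value is at most $\tfrac14(6\delta+4\delta)\sqrt m\,\|v\|$. Part (a) now yields

$$\|y^*-Y\|\le\frac2\nu\cdot\frac52\,\delta\sqrt m\le5(m+1)^{-3/2}\le\frac1{10}.$$

We next place these functions on the prescribed pattern.

**Theorem 4.3** There is an absolute constant $C$ with the following property. Let $G$ have $n$ vertices and $\mathrm{tw}(G)\ge T^C$. Then there exist a quadratic function $Q$, numbers $\Lambda,\theta>0$, and pairwise disjoint edges $p_ep'_e$ of $G$, one for each element, all depending only on $G$ and $T$, such that for every chain the function

$$f(x)=Q(x)+\Lambda\sum_eh_e\big(x_{p_e}/\theta,\;x_{p'_e}/\theta\big)\tag{4.5}$$

belongs to $\mathcal F(G,n^C)$. Moreover, $\nabla^2f(0)$ is nonzero on every edge of $G$, and the minimizer $x^*$ satisfies

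$$\big|\,\|x^*\|-\|Y\|\,\big|\le\tfrac12 .\tag{4.6}$$

Proof: All bounds below are uniform over chains, so all parameters can be chosen independently of the chain.

*A planar pattern.* Apply Lemma 2.5 to $M$, and let $g_1$ be $F$ evaluated on the last row of $\Gamma$. The two variables of each element are adjacent, so $\nabla^2g_1\in Z(\Gamma)$. By Lemma 2.6(d), the second and third derivatives of $g_1$ are bounded by $T^{O(1)}$.

By Lemma 4.2(a), the hypotheses of Lemma 2.4 hold with $V$ the range of $\Phi$ and $\mu=\nu/(2\|\Phi\|^2)$. The minimizer on $V$ is $\Phi y^*$. Since $\|\nabla g_1(0)\|=1$, the gradient at $\Phi y^*$ has norm at most $T^{O(1)}$. A penalty weight $T^{O(1)}$ therefore gives a function

$$f_1(x)=\tfrac12x^TAx-x_{i_0}+\sum_eh_e(x_{i_e},x_{i'_e}),\qquad A\in Z(\Gamma),$$

with $\nabla^2f_1\succeq\mu_1I$, where $\mu_1^{-1}\le T^{O(1)}$. Its minimizer is within $1/10$ of $\Phi y^*$. The edges $i_ei'_e$ are pairwise disjoint.

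*Transfer to $G$.* The graph $\Gamma$ has $T^{O(1)}$ vertices. If $C$ is large enough, Lemma 2.3 makes it a minor of $G$, with connected sets $B_i$. For each edge $ij$ of $\Gamma$, fix an edge of $G$ with ends $p_{ij}\in B_i$ and $p_{ji}\in B_j$. Choose a root $r_i\in B_i$ for each $i$. For the two vertices of an element, take as roots the ends of the edge just fixed, and call them $p_e,p'_e$. This is consistent because the edges $i_ei'_e$ are disjoint. Define

$$g_2(x)=\tfrac12\sum_iA_{ii}x_{r_i}^2+\sum_{ij\in E(\Gamma)}A_{ij}x_{p_{ij}}x_{p_{ji}}-x_{r_{i_0}}+\sum_eh_e(x_{p_e},x_{p'_e}).$$

Let $V_2$ consist of the vectors that are constant on each $B_i$ and zero elsewhere. Write $\bar x=(x_{r_i})_i$. On $V_2$ we have $g_2(x)=f_1(\bar x)$. For every $x\in R^n$ and $v\in V_2$,

$$v^T\nabla^2g_2(x)v=\bar v^T\nabla^2f_1(\bar x)\bar v\ge(\mu_1/n)\|v\|^2 .$$

As penalty take

$$x^TP_2x=n^2\Big(\sum_i\ \sum_{pp'\in E(G),\ p,p'\in B_i}(x_p-x_{p'})^2+\sum_{p\notin\bigcup_iB_i}x_p^2\Big).$$

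Then $P_2\in Z(G)$ and its kernel is $V_2$. The Cauchy–Schwarz inequality along paths to the roots gives $x^TP_2x\ge\mathrm{dist}(x,V_2)^2$.

Since $T\le n$, a second application of Lemma 2.4, with weight $n^{O(1)}$, gives a function $f_2$ with Hessian in $Z(G)$. Its Hessian eigenvalues lie between $n^{-O(1)}$ and $n^{O(1)}$. Its minimizer is within $1/10$ of the vector in $V_2$ that represents the minimizer of $f_1$. In particular, this minimizer has norm at most $n^{O(1)}$, and the $d$ roots representing $y$ carry a vector within $3/10$ of $Y$.

*Normalization.* Change variables by multiplying every coordinate except those $d$ by $\theta=n^{-O(1)}$. Choose $\theta$ so that the scaled coordinates of the minimizer have norm at most $1/10$. This preserves the pattern and the polynomial bounds.

Next add $\epsilon\sum_{pp'\in E(G)}x_px_{p'}$. For sufficiently small $\epsilon>0$, this makes every edge coefficient of the quadratic part nonzero, changes the eigenvalue bounds by at most a factor of two, and moves the minimizer by at most $1/10$. This proves (4.6). The claim about $\nabla^2f(0)$ follows because every $h_e$ vanishes near the origin.

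Finally, multiply by $\Lambda=n^{O(1)}$ so that $\nabla^2f\succeq I$. The second and third derivatives remain bounded by $n^{O(1)}$. Enlarging $C$ completes the proof.

## 5. THE ADVERSARY

Fix $G$ as in Theorem 4.3, and fix a $T$-round method. Call a slot $(e,j)$ *marked at time $t$* if the method has named, in one of the rounds $1,\dots,\min(t,T)$, a point $x$ with $(x_{p_e},x_{p'_e})\in C_j$. No slot is marked at time $0$.

Let $\phi_t(\tau,\alpha,\beta)$ be the fraction of the slots serving the link $(\tau,\alpha,\beta)$ that are marked at time $t$.

Set $a_0=0$. For $t=1,\dots,m$, the adversary proceeds as follows.

1. If $t\le T$, receive the points of round $t$.

2. Choose $a_t$ so that
$$\phi_{t-1}(t,a_{t-1},a_t)\le\tfrac12\tag{5.1}$$
and, if $t<m$,
$$\frac1q\sum_\beta\phi_t(t+1,a_t,\beta)\le\tfrac16 .\tag{5.2}$$

3. Let $S_t$ consist of the slots that serve $(t,a_{t-1},a_t)$ and are not marked at time $t-1$. Let $f^{(t)}$ be the function (4.5) for the resulting chain of length $t$.

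4. If $t\le T$, answer round $t$ according to $f^{(t)}$.

Condition (5.1) ensures that $S_t$ is large enough for Definition 3.3. Condition (5.2) leaves room for the next link.

**Lemma 5.1** The choice in step 2 is always possible. Both $f^{(T)}$ and $f^{(m)}$ agree with every answer given.

Proof: The method names at most $T^2$ points, and the sectors $C_j$ are disjoint. So at most $T^2$ of the $N$ slots of any element are ever marked. The slots of a layer are divided equally among its links. Hence, for all $t$ and $\tau$,

$$\frac1{q^2}\sum_{\alpha,\beta}\phi_t(\tau,\alpha,\beta)\le\frac{T^2}N=\frac1{18}.\tag{5.3}$$

The average of $\phi_{t-1}(t,a_{t-1},\beta)$ over $\beta$ is at most $1/6$. For $t=1$ it is zero, and for $t>1$ this is (5.2) at the preceding stage. By Markov's inequality, (5.1) fails for at most one third of the values of $a_t$. By (5.3), the same is true of (5.2). Some value therefore satisfies both conditions.

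Let $x$ be named in round $t\le T$, and let $k\ge t$. The difference $f^{(k)}-f^{(t)}$ is a sum of terms belonging to slots $(e,j)\in S_\tau$ with $\tau>t$. Such a slot is unmarked at time $\tau-1\ge t$, so $(x_{p_e},x_{p'_e})\notin C_j$. The sector $C_j$ is invariant under positive scaling. By Lemma 2.6(a), the term vanishes in a neighborhood of $x$. Thus $f^{(k)}$ and $f^{(t)}$ have the same germ at $x$.

The agreement holds term by term. The lemma therefore remains true if the method is given $Q,\Lambda,\theta$ and the edges $p_ep'_e$ in advance, and is told the germ of each term of (4.5) separately.

## 6. THE LOWER BOUND

**Theorem 6.1** There is an absolute constant $C$ with the following property. Let $T\ge2$ be an integer, and let $G$ be any graph with $n$ vertices and $\mathrm{tw}(G)\ge T^C$. For every deterministic $T$-round method there is an $f\in\mathcal F(G,n^C)$, with minimizer $x^*\ne0$, on which the output satisfies

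$$\|\hat x-x^*\|\ge\Big(1-\frac1T\Big)\|x^*\| .\tag{6.1}$$

The Hessian of $f$ has exactly the pattern $G$. The function $f$ is a quadratic, fixed in advance, plus functions of pairwise disjoint pairs of variables.

Proof: Run the method against the adversary. By Lemma 5.1 and determinism, it returns the same $\hat x$ on $f^{(T)}$ and on $f^{(m)}$. By Theorem 4.3, both functions belong to $\mathcal F(G,n^C)$ and have the stated form.

Let $x'$ and $x''$ be their respective minimizers. By (3.6) and (4.6),

$$0<\|x'\|\le\sqrt{\tfrac43(T+1)}+\tfrac12\le2\sqrt T,\qquad\|x''\|\ge\sqrt{m+1}-\tfrac12\ge4T^{3/2}.$$

If $\|\hat x\|\ge2\|x'\|$, then $\|\hat x-x'\|\ge\|x'\|$, and (6.1) holds for $f^{(T)}$. Otherwise $\|\hat x\|<4\sqrt T\le\|x''\|/T$, and (6.1) holds for $f^{(m)}$.

Say that a method *halves the error* on a class if $\|\hat x-x^*\|\le\|x^*\|/2$ for every function in the class.

**Corollary 6.2** There is an absolute constant $c>0$ with the following property. Suppose that $G$ contains the $k\times k$ grid as a subgraph, and that $\min(k,\kappa)$ exceeds an absolute constant. Then every deterministic method that halves the error on $\mathcal F(G,\kappa)$ makes at least $\min(k,\kappa)^c$ evaluations in the worst case. This holds even if each evaluation returns all derivatives.

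Proof: Let $k'=\min(k,\lfloor\kappa^{1/(2C)}\rfloor)$ and $T=\lfloor(k')^{1/C}\rfloor$. We may assume that $T\ge3$. The $k'\times k'$ grid has treewidth $k'$, so Theorem 6.1 applies to it, with condition bound $(k')^{2C}\le\kappa$.

Extend each function on this subgrid to $G$ by adding $x_i^2/2$ for every remaining variable. The extension lies in $\mathcal F(G,\kappa)$. A method that halves the error on $G$ gives one on the subgrid, by discarding the additional coordinates of its output. Since $1-1/T>1/2$, it needs more than $T$ evaluations.

Corollary 6.2 includes the five-point and nine-point stencils in the plane and the usual stencils in three dimensions.

**Corollary 6.3** Let $\mathcal G$ be a family of graphs. Suppose that for every $G\in\mathcal G$ and every $\kappa\ge2$, some deterministic method halves the error on $\mathcal F(G,\kappa)$ with at most $E(n\kappa)$ evaluations.

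(a) If $E(s)\le(\log s)^b$ for a constant $b$ and all large $s$, then $\mathrm{tw}(G)=O((\log n)^{bC})$ on $\mathcal G$.

(b) If $E(s)=s^{o(1)}$ and $\mathcal G$ is closed under taking minors, then $\mathcal G$ has bounded treewidth.

Proof: (a): If $T=\lfloor\mathrm{tw}(G)^{1/C}\rfloor\ge3$, then Theorem 6.1 gives $T<E(n^{C+1})$.

(b): If the treewidth is unbounded, Lemma 2.3 shows that $\mathcal G$ contains every square grid. Corollary 6.2 with $\kappa=k$ then gives $E(k^3)\ge k^c$ for all large $k$, a contradiction.

## 7. CONCLUSION

A known pattern can make the Hessian cheap to store and to estimate. Once the treewidth is a power of $n$, however, no deterministic method has a worst-case evaluation count that is polylogarithmic in $n$ and $\kappa$. This is so even for patterns without triangles, on which all interactions are between pairs of variables, and even when exact Hessians are supplied.

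The result has several limits. The exponent $c$ is very small and has not been optimized, so the theorem separates polynomial from polylogarithmic growth without giving a practical estimate. The proof uses determinism, because the adversary chooses the sectors after seeing the earlier queries, and it gives no bound for randomized methods. It also uses nonconvex terms, and gives no bound for functions presented as sums of convex terms. Finally, we have shown that small treewidth is necessary for a polylogarithmic count. We have not shown that it is sufficient.
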